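# LOGARITHMIC SMOOTHNESS SUFFICES FOR A MOVING COVARIATE IN PROPORTIONAL HAZARDS REGRESSION

Claude

*Autonomous unpublished manuscript*

The log relative risk in a proportional hazards model is taken to be the sum of a functional ANOVA model, which is to be estimated, and the effect of one further covariate, which is to be adjusted for. The baseline hazard and the covariate densities need not be smooth. It is shown that if the further covariate keeps moving, as age and season do, then a logarithmic modulus of continuity for its effect is enough. With modulus $(\log 1/h)^{-\gamma}$, the optimal $L_2$ rate for a $p$-smooth ANOVA model of order $d<2p$ is $n^{-p/(2p+d)}+n^{-\gamma}$. Linear effects are estimable at rate $n^{-1/2}$ if $\gamma>1/2$, but not if $\gamma<1/2$. No polynomial rate is attainable, for any $\gamma$, if the covariate is time independent or if two moving covariates must be adjusted for. The last assertion is proved by means of locally decodable codes.

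*AMS subject classifications.* Primary 62N02; secondary 62G05, 62C20.

*Key words and phrases.* Balancing weights, Cox model, minimax rates, occupation density, time-dependent covariates.

**1. Introduction.** Partial likelihood [Cox (1972)] adjusts for time on study without assuming that its effect is smooth. Other variables are not treated so generously. Huang, Kooperberg, Stone and Truong (2000), hereafter HKST, obtained rates of convergence for functional ANOVA models of the log relative risk. Their baseline hazard and covariate densities need only be bounded away from zero and infinity, but their spline estimates require every ANOVA component to have Hölder smoothness greater than $1/2$. Their covariates may depend on time, and this changes neither the assumptions nor the rates.

We ask whether it should. Is a covariate that moves easier to adjust for than one that stays fixed? Consider the conditional hazard function

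$$\lambda(t\mid \mathbf X,V)=\lambda_0(t)\exp\{\alpha(\mathbf X(t))+\eta(V(t))\}, \tag{1}$$

where $\alpha$ is of interest and $V$ is a scalar covariate. We say that $V$ is *moving* if the time it spends in any set is at most a constant multiple of the Lebesgue measure of that set. Examples are age and the seasonal covariate $V(t)=U+t \pmod 1$.

It turns out that motion reduces the cost of adjustment exponentially. If $\eta$ is a step function with $D$ equal steps, it contributes $(\log D)/n$ to the squared error for $\alpha$, in place of the term $D/n$ in HKST. As a result, the smoothness thresholds for $\eta$ lie on a logarithmic scale, and we determine them. In particular, Hölder continuity of any positive order allows $\alpha$ to be estimated at the same rate as if $\eta$ were known.

The reason is that, for a moving covariate, $b\mapsto b(V(\cdot))$ is a bounded operator on $L_2$. An average of $n$ independent bounded operators on a $D$-dimensional space is within order $\{(\log D)/n\}^{1/2}$ of its mean. Weights can therefore balance $\mathbf X$ against exponentially many functions of $V$, simultaneously for all baseline hazards. The main obstacle is that the weights must be predictable, while the risk set is depleted by a hazard that cannot be estimated accurately. We overcome it by making a small correction to the weights whenever a subject leaves.

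Earlier work on separating one effect from another in the Cox model assumes much more smoothness. Dabrowska (1997), Huang (1999) and Zhong, Mueller and Wang (2022) obtained root-$n$ estimates of linear effects in the presence of smooth nonparametric ones. Linton, Nielsen and van de Geer (2003) and Hiabu, Mammen, Martínez-Miranda and Nielsen (2021) estimated differentiable components at one-dimensional rates. Efron (2002) studied proportional hazards on two time scales. Closest in spirit is the work of Hiabu, Nielsen and Scheike (2019), who handled two time scales without smoothing. Their hazard is a sum rather than a product, so their estimating equations are linear. For time-independent covariates, positive Hölder thresholds for root-$n$ estimation in related problems are due to Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). We know of no earlier result in which the motion of a covariate improves an optimal rate in model (1).

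Several of our tools are borrowed. Balancing weights were developed by Zubizarreta (2015) and Hirshberg and Wager (2021), among others, and Pham et al. (2023) applied them to risk sets in discrete time. Our loss has the form of the interaction screening objective of Vuffray, Misra, Lokhov and Chertkov (2016). The potential function is that of Ahlswede and Winter (2002), minimized greedily as in Wigderson and Xiao (2008). Briët, Dvir and Gopi (2019) related the failure of uniform laws of large numbers to locally decodable codes. Our contrast between one and two moving covariates reflects that between two-query codes, which have exponential length [Kerenidis and de Wolf (2004)], and three-query codes, which can be much shorter [Efremenko (2012)].

Section 2 states the results, and Section 3 discusses their limitations. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Three lemmas are proved in the Appendix.

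## 2. Main results.

2.1. *Theoretical set-up.* Time ranges over $[0,1]$. The external covariates $\mathbf X(t)\in\mathscr X=[0,1]^L$ and $V(t)\in[0,1]$ are jointly measurable processes. The survival time $T$ and censoring time $C\le1$ are conditionally independent given their paths, and (1) holds with $\int_{\mathscr X}\alpha=0$. Set $Y=\min(T,C)$ and $\delta=\operatorname{ind}(T\le C)$. We observe $n$ independent copies of $(Y,\delta,\mathbf X,V)$. Fix $M\ge3$.

CONDITION 1. (i) *The conditional hazard of $C$ exists and is at most $M$ on $[0,1)$*; (ii) *$\mathbf X(t)$ has a jointly measurable conditional density $f(\mathbf x\mid t,v)$ given $V(t)=v$, with values in $[1/M,M]$*; (iii) *$\lambda_0$, $e^\alpha$ and $e^\eta$ take values in $[1/M,M]$.*

CONDITION 2. *Almost surely, $\int_0^1h(V(t))\,dt\le M\int_0^1h(v)\,dv$ for all Borel functions $h\ge0$.*

We write $\|\cdot\|$ for the Lebesgue $L_2$ norm and for the associated operator norms. The relation $a_n\lesssim b_n$ means that $a_n/b_n$ is bounded. The distribution of the data may vary with $n$, so the statements below are uniform over distributions that satisfy the conditions with the same $M$.

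2.2. *Weighted estimation.* Let $\mathbb G$ be a linear space of bounded functions on $\mathscr X$ with integral zero, having dimension $N_n\ge1$. As in HKST, set

$$A_n=\sup_{g\in\mathbb G,\,g\ne0}\|g\|_\infty/\|g\|,\qquad \rho_n=\inf_{g\in\mathbb G}\|g-\alpha\|_\infty .$$

The estimate $\hat\alpha_n$ minimizes over $\mathbb G$ the convex function

$$\mathscr L(g)=\frac1n\sum_i\delta_i\,w_i(Y_i)\exp\{-g(\mathbf X_i(Y_i))\}.$$

The weights $w_i(\cdot)$ are constructed in Section 4.2 from the data, $\mathbb G$ and $M$. Their purpose is to make $\mathbf X(t)$ look uniform and independent of $V(t)$ within the risk set. If they did so exactly, $\mathscr L(g)$ would estimate a multiple of $\int e^{\alpha-g}$, which among centered functions is smallest at $g=\alpha$.

Let $\mathbb B(q)$ be the space of step functions on the partition of $[0,1]$ into $2^q$ equal intervals, and set $\omega(q)=\inf_{b\in\mathbb B(q)}\|b-\eta\|_\infty$. Set $q_j=2^jN_n$, let $j_n$ be the largest $j$ with $q_j\le n$, and define

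$$e_n=\sum_{j=0}^{j_n}\omega(q_j)\Big(\frac{q_j}{n}\Big)^{1/2},\qquad r_n=\rho_n+\Big(\frac{N_n}{n}\Big)^{1/2}+e_n .$$

THEOREM 1. *Suppose Conditions 1 and 2 hold and $A_nr_n\to0$. Then, with probability tending to one, $\hat\alpha_n$ exists and is unique. Moreover, $\|\hat\alpha_n-\alpha\|=O_P(r_n)$.*

REMARKS.

1. With $e_n$ deleted, $r_n$ is the rate in Theorem 2 of HKST for the model without $V$. If $\eta\in\mathbb B(q)$, a space of dimension $2^q$, then $e_n^2\lesssim q/n$.
2. The estimate uses no knowledge of the smoothness of $\eta$.
3. The proof is unchanged if Lebesgue measure on $\mathscr X$ is replaced by another known probability measure. Thus $\mathbf X$ may be a treatment indicator.

2.3. *Optimal rates in functional ANOVA models.* For $\gamma>0$, call $\eta$ *$\gamma$-log-smooth* if

$$|\eta(v)-\eta(v')|\le M\{\log(e/|v-v'|)\}^{-\gamma},\qquad v\ne v'.$$

This class contains a Hölder ball of every positive order. On it $\omega(q)\lesssim q^{-\gamma}$, so

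$$e_n\lesssim\begin{cases}n^{-\gamma},&\gamma<1/2,\\ n^{-1/2}\log n,&\gamma=1/2,\\ n^{-1/2},&\gamma>1/2.\end{cases} \tag{2}$$

Let $\mathscr S$ be a hierarchical collection of nonempty subsets of $\{1,\dots,L\}$, and set $d=\max_{s\in\mathscr S}\#(s)$. Consider the distributions that satisfy Conditions 1 and 2 with a $\gamma$-log-smooth $\eta$. Let $\mathscr P(p,\gamma)$ consist of those for which $\alpha=\sum_{s\in\mathscr S}\alpha_s$, where $\alpha_s$ depends only on $x_l$, $l\in s$, and lies in the Hölder ball of order $p$ and radius $M$. Let $\mathscr P_{\rm lin}(\gamma)$ consist of those for which $\alpha$ is a centered linear function.

Call $\varepsilon_n$ the *optimal rate* on a class [compare Stone (1982)] if some estimate has $L_2$ error $O_P(\varepsilon_n)$ uniformly on the class and, for some $c>0$,

$$\liminf_n\ \inf_{\hat\alpha}\ \sup_P\ P(\|\hat\alpha-\alpha\|\ge c\varepsilon_n)>0 .$$

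THEOREM 2. (i) *If $p>d/2$ and $\gamma>0$, the optimal rate on $\mathscr P(p,\gamma)$ is $n^{-p/(2p+d)}+n^{-\gamma}$.*

(ii) *If $\gamma\ne1/2$, the optimal rate on $\mathscr P_{\rm lin}(\gamma)$ is $n^{-1/2}+n^{-\gamma}$.*

*The lower bounds hold even if $C=1$, $\mathbf X$ is time independent, $V(t)=U+t\pmod1$, and the density of $(\mathbf X,U)$ lies in $[1/2,3/2]$.*

Thus the usual ANOVA rate survives the adjustment if and only if $\gamma\ge p/(2p+d)$. The ANOVA components relative to Lebesgue measure are orthogonal projections, so they inherit the upper bound.

2.4. *A fixed covariate, and two moving covariates.* The next result shows that both the motion and the restriction to one covariate matter.

THEOREM 3. *Let $\gamma>0$, and modify the definition of $\mathscr P_{\rm lin}(\gamma)$ in one of the following ways.*

(a) *Condition 2 is dropped, and $V$ is time independent and uniformly distributed.*

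(b) *$V=(V_1,V_2)$ and $\eta(v)=\eta_1(v_1)+\eta_2(v_2)$, where each $V_l$ satisfies Condition 2 and each $\eta_l$ is $\gamma$-log-smooth.*

*In either case, for every $a>0$,*

$$\liminf_n\ \inf_{\hat\alpha}\ \sup_P\ P(\|\hat\alpha-\alpha\|\ge n^{-a})\ge1/2 .$$

**3. Discussion.** Two of our assumptions are stronger than those of HKST. Model (1) is taken to be correct, and the censoring time must have a bounded hazard before the end of the study, although that hazard may depend arbitrarily on the covariates. The weights also use the covariate paths on all of $[0,1]$. This is no restriction for age, season or time-independent covariates.

The estimate is meant to establish what is attainable. It involves spaces of exponential dimension, and we make no claim about its practical use or its limiting distribution. For linear $\alpha$ and $\gamma=1/2$, our bounds differ by a factor $\log n$.

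In the distributions used for Theorem 3(b), the pair $(V_1(t),V_2(t))$ has no joint density. We do not know whether a bounded joint density would restore polynomial rates. Nor do we know whether Hölder continuity of arbitrarily small order suffices for root-$n$ estimation with two moving covariates.

**4. Rates of convergence.** The hypotheses of Theorem 1 are assumed until the end of its proof, and $n$ is large. In particular, $A_n^2N_n/n\to0$. Set $Z_i(t)=\operatorname{ind}(Y_i\ge t)$ and $N_i(t)=\delta_i\operatorname{ind}(Y_i\le t)$. We use the filtration that contains all covariate paths at time zero and records failures and censorings as they occur. Then $N_i$ has intensity $Z_i(t)\lambda(t\mid\mathbf X_i,V_i)$. The argument $t$ is often omitted inside integrals.

A subject *exits* at $Y_i$ if $Y_i<1$. The exit hazard lies in $[M^{-3},2M^3]$. Set

$$c_0=\tfrac12e^{-2M^3},\qquad K=2M^6/c_0,\qquad \bar w=Me^{2K},\qquad k_n=\lfloor(1-c_0)n\rfloor .$$

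Since $P(Y=1\mid\mathbf X,V)\ge2c_0$, there are at most $k_n$ exits with probability tending to one.

4.1. *Preliminary lemmas.* For a linear map $R$ from a finite-dimensional Hilbert space into $L_2[0,1]$, set $\Psi(R)=\operatorname{tr}\cosh\{(R^*R)^{1/2}\}$. This is a continuous increasing function of the singular values of $R$. Also, $\Psi(R)\ge e^{\|R\|}/2$, and $\Psi(0)$ is the dimension of the domain.

LEMMA 1. *Let $\Delta$ be a random map of this kind with $E\Delta=0$ and $\|\Delta\|\le1$. Suppose $E\|\Delta b\|^2\le v\|b\|^2$ and $E\|\Delta^*h\|^2\le v\|h\|^2$ for all $b$ and $h$. Then $E\Psi(R+\Delta)\le(1+v)\Psi(R)$ for every fixed $R$.*

Let $\chi(t)$ be the indicator of the event that

$$\frac1n\sum_ig^2(\mathbf X_i(t))\le2M\|g\|^2\qquad\text{for all }g\in\mathbb G .$$

LEMMA 2. *With probability tending to one,*

$$\frac1n\sum_i\int_0^1\chi\,g^2(\mathbf X_i)\,dN_i\ge c_0M^{-4}\|g\|^2\qquad\text{for all }g\in\mathbb G .$$

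4.2. *Construction of the weights.* Let $\mathscr N$ be a $1/2$-net of the unit sphere of $\mathbb G$ with at most $5^{N_n}$ members. For $g\in\mathscr N$ and $0\le j\le j_n$, set $B_j=(n/q_j)^{1/2}\ge1$ and

$$g_j=g\operatorname{ind}(|g|\le B_j)-\int_{\mathscr X}g\operatorname{ind}(|g|\le B_j).$$

Then $\int g_j=0$, $\|g_j\|\le1$ and $\|g_j\|_\infty\le2\min(A_n,B_j)$. Moreover, $g_j^2\le2g^2+2$ and, since $\int g=0$, $|g-g_j|\le(g^2+1)/B_j$. Hence

$$\frac1n\sum_ig_j^2(\mathbf X_i(t))\le6M,\qquad \frac1n\sum_i|g-g_j|(\mathbf X_i(t))\le\frac{3M}{B_j}\qquad\text{if }\chi(t)=1. \tag{3}$$

For a measurable function $u$ with $|u|\le\bar w$, define $\Gamma_i(u)=\Gamma_{i,j,g}(u)\colon\mathbb B(q_j)\to L_2[0,1]$ by

$$[\Gamma_i(u)b](t)=\frac{u(t)\,g_j(\mathbf X_i(t))\,b(V_i(t))}{6\bar wM^{1/2}B_j}.$$

The first of the following bounds is immediate. The second follows from the Cauchy–Schwarz inequality and Condition 2:

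$$\begin{aligned}\|\Gamma_i(u)b\|^2&\le\frac{q_j}{36Mn}\int_0^1 g_j^2(\mathbf X_i)b^2(V_i)\,dt,\\ \|\Gamma_i(u)^*h\|^2&\le\frac{q_j}{36n}\int_{\{u\ne0\}}g_j^2(\mathbf X_i)h^2\,dt .\end{aligned} \tag{4}$$

In particular, $\|\Gamma_i(u)\|\le1/3$. For $w=(w_1,\dots,w_n)$, set $R_{j,g}(w)=\sum_i\Gamma_{i,j,g}(w_i)$. With $v_j=3KMq_j/n$, define the potentials

$$\Phi_k(w)=\sum_{j=0}^{j_n}\sum_{g\in\mathscr N}20^{-q_j}(1+v_j)^{-(n+k)}\,\Psi(R_{j,g}(w)),\qquad 0\le k\le k_n .$$

*Step 0.* Among weights of the form $w_i=\chi u_i$ with $1/M\le u_i\le M$, choose $w^{(0)}$ so that $\Phi_0(w^{(0)})$ is within 1 of the infimum.

*Step $k$, for $1\le k\le k_n$.* If there are fewer than $k$ exits, set $w^{(k)}=w^{(k-1)}$. Otherwise let $t_k$ be the $k$th exit time, and change the weights on $(t_k,1]$ only. There the weight of the exiting subject becomes zero, and each other weight is multiplied by its own constant in $[1,1+2K/n]$. The constants are chosen to minimize $\Phi_k$, and the result is $w^{(k)}$.

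These choices can be made measurably. In Step 0, $\Phi_0$ is $L_2$-continuous in the $u_i$, so we take the first suitable member of a fixed countable dense set. In Step $k$ we take the lexicographically first minimizer.

The final weights are $w=w^{(k_n)}$. They are predictable, and

$$0\le w_i\le\bar w\chi,\qquad w_i(t)\ge\chi(t)/M\quad\text{for }t\le Y_i. \tag{5}$$

If there are at most $k_n$ exits, then $w_iZ_i=w_i$ for all $i$.

4.3. *Imbalance.* Set

$$I(g,b)=\frac1n\sum_i\int_0^1w_i\,g(\mathbf X_i)\,b(V_i)\,\lambda_0\,dt .$$

LEMMA 3. $\sup\{|I(g,e^\eta)|\colon g\in\mathbb G,\ \|g\|=1\}=O_P((N_n/n)^{1/2}+e_n)$.

PROOF. At each step we compare the chosen weights with ideal ones, which depend on the unknown distribution.

For Step 0, let $u_i(t)=1/f(\mathbf X_i(t)\mid t,V_i(t))$. The operators $\Gamma_i(u_i)$ are independent. They have mean zero, because

$$E[u_i(t)g_j(\mathbf X_i(t))\mid V_i(t)]=\int g_j=0 .$$

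By (4) and Conditions 1 and 2, they satisfy the hypotheses of Lemma 1 with $v=v_j$. Applying that lemma $n$ times gives $E\Psi(R_{j,g}(u))\le2^{q_j}(1+v_j)^n$. Multiplication by $\chi$ does not increase singular values, and $\#(\mathscr N)\le5^{q_j}$. Therefore

$$E\Phi_0(w^{(0)})\le1+\sum_j2^{-q_j}\le2. \tag{6}$$

For the later steps we need the event $\Omega$, determined by the covariates, on which

$$\frac1n\sum_i\int_0^1g_j^2(\mathbf X_i)b^2(V_i)\,dt\le18M^2\|b\|^2 \tag{7}$$

for all $j\le j_n$, $g\in\mathscr N$ and $b\in\mathbb B(q_j)$. It suffices to check (7) when $b$ is the normalized indicator of one of the $2^{q_j}$ intervals. The summands $\zeta_i$ then lie in $[0,z]$ with $z=4M\min(A_n^2,B_j^2)$, and $E\zeta_i\le M^2$. Thus $Ee^{\zeta_i/z}\le\exp(2M^2/z)$, so (7) fails for this $b$ with probability at most

$$\exp(-16M^2n/z)\le\exp(-n/A_n^2-3q_j).$$

There are at most $10^{q_j}$ pairs $(g,b)$ to check at level $j$, and $10e^{-3}<1/2$. Hence $P(\Omega^c)\le e^{-n/A_n^2}\to0$.

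Now consider Step $k$ on $\Omega$. Condition on the covariates, on the first $k-1$ exits and on the value of $t_k<1$. Subject $i$ is the one to exit with a probability $\pi_i$, which is zero outside the risk set and proportional to the exit hazard within it. At least $c_0n$ subjects are at risk, so $\pi_i\le K/n\le1/2$. The multipliers $1/(1-\pi_i)$ are therefore admissible. Using them would add to $R_{j,g}$ the operator

$$\Delta=\sum_i\xi_i\Gamma_i,\qquad \xi_i=\frac{\operatorname{ind}(i\text{ does not exit at }t_k)}{1-\pi_i}-1,$$

where $\Gamma_i=\Gamma_i(w_i^{(k-1)}\operatorname{ind}_{(t_k,1]})$. Here $E\xi_i=0$, $E|\xi_i|=2\pi_i$ and $\sum_i|\xi_i|\le3$. Consequently $E\Delta=0$ and $\|\Delta\|\le1$. By the Cauchy–Schwarz inequality, (3), (4) and (7),

$$E\|\Delta b\|^2\le\frac{6K}{n}\sum_i\|\Gamma_ib\|^2\le v_j\|b\|^2,\qquad E\|\Delta^*h\|^2\le\frac{6K}{n}\sum_i\|\Gamma_i^*h\|^2\le v_j\|h\|^2 .$$

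The ideal multipliers are the same for all $(j,g)$, and the chosen ones give a value of $\Phi_k$ that is no larger. By Lemma 1, the conditional expectation of $\Phi_k(w^{(k)})$ is thus at most $\Phi_{k-1}(w^{(k-1)})$. This is also true when there is no $k$th exit. It follows from (6) that $E[\operatorname{ind}_\Omega\Phi_{k_n}(w)]\le2$. Since

$$\tfrac12\exp\|R_{j,g}(w)\|\le20^{q_j}e^{6KMq_j}\,\Phi_{k_n}(w),$$

we conclude that $\Theta:=\max_{j,g}\|R_{j,g}(w)\|/q_j=O_P(1)$.

Let $g\in\mathscr N$ and $b\in\mathbb B(q_j)$. Then

$$I(g_j,b)=\frac{6\bar wM^{1/2}B_j}{n}\int_0^1[R_{j,g}(w)b]\,\lambda_0\,dt,$$

while $I(g-g_j,b)$ is bounded by means of (3) and (5). Hence

$$|I(g,b)|\lesssim(1+\Theta)(q_j/n)^{1/2}\|b\|_\infty . \tag{8}$$

For arbitrary bounded $b$ we have $|I(g,b)|\lesssim\|b\|_\infty$, by (5) and the definition of $\chi$.

Let $\log b_j\in\mathbb B(q_j)$ equal the midrange of $\eta$ on each interval, so that $\|e^\eta-b_j\|_\infty\le M\omega(q_j)$. Write

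$$e^\eta=b_0+\sum_{j=1}^{j_n}(b_j-b_{j-1})+(e^\eta-b_{j_n}).$$

Apply (8) to all terms but the last. For the last, use the crude bound and $q_{j_n}>n/2$. This gives

$$|I(g,e^\eta)|\lesssim(1+\Theta)\{(N_n/n)^{1/2}+e_n\},\qquad g\in\mathscr N .$$

The norm of a linear functional on $\mathbb G$ is at most twice its largest absolute value on $\mathscr N$, and the lemma follows. □

4.4. *Estimation error.*

PROOF OF THEOREM 1. Choose $g^*\in\mathbb G$ with $\|g^*-\alpha\|_\infty=\rho_n$, and set

$$D(h)=\frac1n\sum_i\int_0^1w_i\,h(\mathbf X_i)e^{-g^*(\mathbf X_i)}\,dN_i,\qquad h\in\mathbb G .$$

The integrand is bounded and predictable. Summing variances over an orthonormal basis of $\mathbb G$ shows that the martingale part of $D$, as a linear functional, has expected squared norm $O(N_n/n)$. When there are at most $k_n$ exits, the compensator is

$$\frac1n\sum_i\int_0^1w_i\,h(\mathbf X_i)e^{(\alpha-g^*)(\mathbf X_i)}e^{\eta(V_i)}\lambda_0\,dt=I(h,e^\eta)+O(\rho_n\|h\|),$$

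by (5) and the definition of $\chi$. Thus $\|D\|=O_P(r_n)$ by Lemma 3.

Fix $c>0$ and let $\|h\|=cr_n$. For large $n$ we have $\|h\|_\infty\le1$, and hence $e^{-h}\ge1-h+h^2/3$. By (5) and Lemma 2 there is a constant $c_1>0$, depending only on $M$, such that with probability tending to one

$$\mathscr L(g^*+h)-\mathscr L(g^*)\ge-\|D\|cr_n+c_1c^2r_n^2$$

for all such $h$. If $c$ is large, the right side is positive with probability as close to one as desired. By convexity, $\mathscr L$ then has a minimizer within distance $cr_n$ of $g^*$. The minimizer is unique, since $\mathscr L$ is strictly convex on the event in Lemma 2. □

PROOF OF THE UPPER BOUNDS IN THEOREM 2. For (ii), let $\mathbb G$ be the space of centered linear functions and use (2). For (i), let $\mathbb G$ consist of the centered members of the tensor product spline space for $\mathscr S$, with degree at least $p-1$ and $J$ equally spaced knots. Then $A_n\lesssim J^{d/2}$, $N_n\lesssim J^d$ and $\rho_n\lesssim J^{-p}$; see Sections 2.4 and 6 of HKST. Let $\varepsilon_n$ be the asserted rate, and take $J=\lceil\varepsilon_n^{-1/p}\rceil\lesssim n^{1/(2p+d)}$. By (2), $r_n\lesssim\varepsilon_n$. Also $A_nr_n\lesssim\varepsilon_n^{1-d/(2p)}\to0$, so Theorem 1 applies. □

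## 5. Lower bounds.

Throughout this section $n$ is large, $\mathbf X$ is time independent and $C=1$, so that $\delta$ is determined by $Y$. We may assume that $\{1\}\in\mathscr S$.

5.1. *Two indistinguishable frailty models.* Fix $a>0$ and a probability measure $\nu$ on $[-1,1]$ with infinite support. Let $0<\varepsilon\le n^{-a}$.

LEMMA 4. *There is a constant $c>0$, depending only on $a$ and $\nu$, with the following property. Set $\alpha^0=0$ and $\alpha^1(\mathbf x)=c\varepsilon(2x_1-1)$. For $\iota=0,1$ there is a density $f^\iota(\mathbf x,s)\in[1/2,3/2]$ relative to $d\mathbf x\,\nu(ds)$ such that:*

(i) *$f^\iota$ is a polynomial in $s$ whose degree and coefficients are bounded uniformly in $\mathbf x$ and $n$.*

(ii) *Let $(\mathbf X,S)$ have density $f^\iota$, let $T$ have the constant conditional hazard $e^{\alpha^\iota(\mathbf X)}(1+\varepsilon S)$, and let $Q_\iota$ be the law of $(\mathbf X,Y)$. Then the total variation distance between $Q_0^n$ and $Q_1^n$ tends to zero.*

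In each case below we construct, for $\iota=0,1$, a prior on distributions in the given class with $\alpha=\alpha^\iota$. Up to $o(1)$ in total variation, the pairs $(\mathbf X_i,Y_i)$ will have joint law $Q_\iota^n$ under the mixture, and will be independent of the paths $V_i$, whose law will not depend on $\iota$. The two mixtures are then asymptotically indistinguishable. Hence every estimate has error at least $\|\alpha^1\|/2$, a constant multiple of $\varepsilon$, with worst-case probability at least $1/2-o(1)$. We fix $\iota$ and omit it from the notation.

To verify log-smoothness we use the elementary inequality

$$\min(1,\ell h)\le M_\gamma\{\log(e\ell)\}^\gamma\{\log(e/h)\}^{-\gamma},\qquad \ell\ge1,\ 0<h\le1. \tag{9}$$

It shows that a function with oscillation at most $b$ and Lipschitz constant at most $b\ell$ is $\gamma$-log-smooth once $b\{\log(e\ell)\}^\gamma$ is sufficiently small.

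5.2. *The lower bounds in Theorem 2.* The terms $n^{-1/2}$ and $n^{-p/(2p+d)}$ are classical. Take $\eta=0$, $\lambda_0=1$ and $(\mathbf X,U)$ uniform. The Kullback–Leibler divergence per observation is then $O(\|\alpha-\alpha'\|^2)$, and two linear functions give the first term. For the second, take $J$ of order $n^{1/(2p+d)}$. Sums of small centered bumps in $d$ variables provide $\exp(cJ^d)$ admissible functions at mutual distances of order $J^{-p}$, and Fano's inequality applies as in Section 2.6 of Tsybakov (2009).

To obtain the term $n^{-\gamma}$, we let the baseline hazard, the seasonal effect and the design share a hidden frequency. Let $\nu$ be the law of $\cos2\pi\theta$ for uniform $\theta$, and set $\varepsilon=c'n^{-\gamma}$. Draw $\xi$ uniformly from $\{m+1,\dots,2m\}$, where $m=e^{O(n)}$ is specified below. Let $(\mathbf X,U)$ have density $f(\mathbf x,\cos2\pi\xi u)$, and set

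$$\lambda_0(t)=1+\tfrac12\cos2\pi\xi t,\qquad e^{\eta(v)}=1+4\varepsilon\cos2\pi\xi v .$$

Conditions 1 and 2 hold. By (9), $\eta$ is $\gamma$-log-smooth if $c'$ is small.

As a function of $t$, the product $\lambda_0(t)e^{\eta(V(t))}$ has period $1/\xi$ and mean $1+\varepsilon\cos2\pi\xi U$. For $Y$, use Lebesgue measure on $[0,1)$ plus a unit mass at 1 as the dominating measure. The density of $(\mathbf X,U,Y)$ is then

$$F_\xi(\mathbf x,u,y)=F(\mathbf x,y;\xi u,\xi y)+O(1/m),$$

where

$$\begin{aligned}F(\mathbf x,y;\theta,\sigma)={}&f(\mathbf x,\cos2\pi\theta)\exp\{-ye^{\alpha(\mathbf x)}(1+\varepsilon\cos2\pi\theta)\}\\&\times\big[e^{\alpha(\mathbf x)}(1+\tfrac12\cos2\pi\sigma)\{1+4\varepsilon\cos2\pi(\theta+\sigma)\}\big]^{\operatorname{ind}(y<1)} .\end{aligned}$$

The average $\bar F(\mathbf x,y)$ of $F$ over $(\theta,\sigma)\in[0,1]^2$ is the density of $Q$. We regard it also as a density in $(\mathbf x,u,y)$. The chi-squared divergence of the mixture from the $n$-fold product of $\bar F$ equals $E[H(\xi,\xi')^n]-1$, where $\xi'$ is an independent copy of $\xi$ and

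$$H(\xi,\xi')=\int F_\xi F_{\xi'}/\bar F .$$

All these densities are bounded above and below, so $H\le M_1$ for an absolute constant $M_1\ge1$. Take $m=\lceil(2M_1)^n\rceil$.

Call $(\xi,\xi')$ *resonant* if $|l\xi+l'\xi'|\le n^2$ for some integers $l,l'\in[-n^2,n^2]$ that are not both zero. This has probability at most $(2n^2+1)^3/m$, so resonant pairs contribute $o(1)$ to $E[H^n]$.

For the other pairs, expand

$$F(\mathbf x,y;\theta,\sigma)F(\mathbf x,y;\theta',\sigma')/\bar F(\mathbf x,y)$$

in a Fourier series in $(\theta,\theta',\sigma,\sigma')$. By Lemma 4(i), the coefficient with index $l\in\mathbb Z^4\setminus\{0\}$ is uniformly $O(|l|^{-6})$, as is its derivative in $y\in[0,1)$. In $H$ this coefficient is integrated against

$$\exp\big(2\pi i\{(l_1\xi+l_2\xi')u+(l_3\xi+l_4\xi')y\}\big).$$

The term $l=0$ contributes $\int\bar F=1$, and the terms with $|l|_\infty>n^2$ contribute $O(n^{-4})$ in all. Among the remaining terms, those with $(l_1,l_2)\ne0$ vanish on integration over $u$. The others have $(l_3,l_4)\neq0$. Their coefficients vanish at the atom $y=1$, and integration by parts on $[0,1)$ bounds each of them by $O(|l|^{-6}n^{-2})$. Thus $H=1+O(n^{-2})$ for nonresonant pairs, and the chi-squared divergence tends to zero. □

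5.3. *Proof of Theorem 3(a).* Let $\nu$ be uniform on $[0,1]$, and use Lemma 4 with $a/2$ in place of $a$ and $\varepsilon=n^{-a/2}$. The quantile function $G$ of $S$ has Lipschitz constant at most 2, and the conditional density of $\mathbf X$ given $S$ lies in $[1/3,3]$.

Let $\theta(\cdot)$ interpolate linearly a random walk on the grid of mesh $n^{-3}$, whose initial value and increments are independent and uniform on $[0,1]$. Set $S(v)=G(2\operatorname{dist}(\theta(v),\mathbb Z))$, $\lambda_0=1$ and $e^{\eta(v)}=1+\varepsilon S(v)$. Given $V=v$, draw $\mathbf X$ from its conditional law given $S=S(v)$. By (9) with $\ell=O(n^3)$, this distribution belongs to the class.

With probability $1-O(1/n)$, any two of the $V_i$ are separated by a whole grid interval. Given such $V_i$, the values $\theta(V_i)$ are independent and uniform modulo 1. The pairs $(\mathbf X_i,Y_i)$ then have joint law exactly $Q^n$. □

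5.4. *Proof of Theorem 3(b).* We use the three-query code of Efremenko (2012), with its decoding identity written in our notation.

THEOREM 4 (Efremenko). *Let $\mathbb F$ be the field with $2^9$ elements. For each $m$ there are a finite abelian group $\mathscr Z$ with $\log\#(\mathscr Z)=m^{o(1)}$ and a linear map $\mathscr C\colon\mathbb F^m\to\mathbb F^{\mathscr Z}$ such that*

$$\mathscr C(y)_z+b_1\mathscr C(y)_{z+z_{u,1}}+b_2\mathscr C(y)_{z+z_{u,2}}=c_{u,z}\,y_u \tag{10}$$

*for all $y\in\mathbb F^m$, $1\le u\le m$ and $z\in\mathscr Z$. Here the shifts $z_{u,1},z_{u,2}\in\mathscr Z$ and the nonzero scalars $b_1,b_2,c_{u,z}\in\mathbb F$ do not depend on $y$.*

Take $m=n^3$, and let $\nu$ and $\varepsilon$ be as in Section 5.3. Divide $[0,1]$ into $m$ equal blocks, indexed by $r$. Divide each block into equal cells $(r,z,\zeta)$, where $z\in\mathscr Z$ and $\zeta\in\mathbb F\setminus\{0\}$. This partition is used for time and for both covariates.

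Each subject has a type $u$, uniform on $\{1,\dots,m\}$. While time crosses the cell $(r,z,\zeta)$, the covariate $V_l$ of a subject of type $u$ crosses the middle half of the cell $(r,z+z_{u,l},\zeta b_l)$ at constant speed. This correspondence between cells is a bijection, so $V_l$ satisfies Condition 2.

To define the prior, draw $S_1,\dots,S_m$ independently from the marginal law of $S$. For subjects of type $u$, let $\mathbf X$ have its conditional law given $S=S_u$. Then Condition 1(ii) holds. Independently for each block $r$, draw two independent fair signs $\sigma_{r,1},\sigma_{r,2}$ and a message $y^r\in\mathbb F^m$. The entry $y^r_u$ is set to zero with probability $S_u$ and is otherwise drawn uniformly from $\mathbb F$.

Let $\psi\colon\mathbb F\to\{-1,1\}$ be a nontrivial additive character, and attach to the cell $(r,z,\zeta)$ the sign $s=\psi(\zeta\mathscr C(y^r)_z)$. Set

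$$\lambda_0=1+\tfrac12\sigma_{r,1}\sigma_{r,2}s\quad\text{on the cell},\qquad e^{\eta_l}=1+(2\varepsilon)^{1/2}\sigma_{r,l}s\quad\text{on its middle half}.$$

Extend $\eta_l$ by linear interpolation, and as a constant near the endpoints. It has oscillation $O(\varepsilon^{1/2})$, and (9) applies with $\log\ell=n^{o(1)}$. Thus $\eta_l$ is $\gamma$-log-smooth, and the distribution belongs to the class.

Condition on the $S_u$, on the types $u_i$ and on the $\mathbf X_i$. At time $t$ in the cell $(r,z,\zeta)$, the hazard $\lambda_i(t)$ of subject $i$ involves the signs of three cells. By (10), their product is $\psi(\zeta c_{u_i,z}y^r_{u_i})$, which has mean $S_{u_i}$. Averaging first over $\sigma_{r,1},\sigma_{r,2}$ and then over $y^r$ gives

$$E\lambda_i(t)=e^{\alpha(\mathbf X_i)}(1+\varepsilon S_{u_i})\qquad\text{for all }t. \tag{11}$$

Compare the mixture, block by block, with the model in which the subjects fail independently at the constant rates (11). The random choices for a block are independent of the earlier failures. Given those failures, two or more failures occur in the block with probability $O(n^2/m^2)$ in either model. Also, in either model, the density of the event that subject $i$ fails at $t$ and nobody else fails in the block equals (11) up to $O(n/m)$, for each $i$ still at risk. The two conditional laws of the outcome of a block are therefore within $O(n^2/m^2)$ in total variation. Summing over the blocks gives $O(n^2/m)=O(1/n)$.

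Finally, the types are distinct with probability $1-O(1/n)$. Given distinct types, the $S_{u_i}$ are independent, so the pairs $(\mathbf X_i,Y_i)$ have law $Q^n$ in the comparison model. The paths $V_i$ are fixed functions of the types, so the argument of Section 5.1 applies. □

## APPENDIX

PROOF OF LEMMA 1. This is the argument of Ahlswede and Winter (2002), with the identity subtracted to allow an infinite-dimensional range, as in Minsker (2017). Let $m$ be the dimension of the domain. Define the self-adjoint operator $\tilde R(b,h)=(R^*h,Rb)$, and define $\tilde\Delta$ similarly. The nonzero eigenvalues of $\tilde R$ are the nonzero singular values of $R$ and their negatives, so

$$\operatorname{tr}(\cosh\tilde R-\mathrm{Id})=2\Psi(R)-2m .$$

On the finite-dimensional space spanned by the ranges of $\tilde R$ and $\tilde\Delta$, apply the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ to $(\tilde R,\tilde\Delta)$ and to $(-\tilde R,-\tilde\Delta)$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and averaging the two results, we get

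$$2\Psi(R+\Delta)\le2\Psi(R)+\operatorname{tr}(\tilde\Delta\sinh\tilde R)+\operatorname{tr}\{\tilde\Delta^2(\cosh\tilde R-\mathrm{Id})\}+\operatorname{tr}\tilde\Delta^2 .$$

The first trace has mean zero. The second has mean at most $v\{2\Psi(R)-2m\}$, because $E\tilde\Delta^2\le v\,\mathrm{Id}$. The third equals $2\operatorname{tr}\Delta^*\Delta$ and has mean at most $2vm$. □

PROOF OF LEMMA 2. Let $\phi$ be the vector of an orthonormal basis of $\mathbb G$, and set $s_n=A_n^2N_n/n\to0$. Since $|\phi|^2\le A_n^2$, we have $E|\phi(\mathbf X(t))|^4\le MA_n^2N_n$. Hence each of the matrices

$$G_1(t)=\frac1n\sum_i(\phi\phi^T)(\mathbf X_i(t)),\qquad G_2(t)=\frac1n\sum_iZ_i(t)(\phi\phi^T)(\mathbf X_i(t))$$

has expected squared Frobenius distance at most $Ms_n$ from its mean. Now $EG_1(t)\le M\,\mathrm{Id}$, so $P(\chi(t)=0)\le s_n$ and $\int_0^1\chi\to1$ in probability. Also, $EG_2(t)\ge(2c_0/M)\,\mathrm{Id}$. The compensator of $n^{-1}\sum_i\int\chi\,(\phi\phi^T)(\mathbf X_i)\,dN_i$ is therefore at least

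$$M^{-3}\int_0^1\chi G_2\,dt\ge\{2c_0M^{-4}-o_P(1)\}\,\mathrm{Id}.$$

The martingale part has expected squared Frobenius norm at most $M^4s_n$, which tends to zero. □

PROOF OF LEMMA 4. We match moments, in the manner of Lepski, Nemirovski and Spokoiny (1999). Fix an integer $k>1/a$, and let $P_0,\dots,P_k$ be the orthonormal polynomials for $\nu$. Let $W$ have law $\nu$. For $|\beta|\le c\varepsilon$, with $c\le1$, set

$$W_\beta=\frac{e^{-\beta}(1+\varepsilon W)-1}{\varepsilon},\qquad f_\beta(s)=\sum_{l=0}^kE[P_l(W_\beta)]P_l(s).$$

Then $f_0=1$ and $|W_\beta-W|\le4c$, so $|f_\beta-1|\le1/2$ on $[-1,1]$ if $c$ is small. Moreover, $E[f_\beta(W)P(W)]=EP(W_\beta)$ for every polynomial $P$ of degree at most $k$. In particular,

$$\int\{e^\beta(1+\varepsilon s)\}^lf_\beta(s)\,\nu(ds)=E(1+\varepsilon W)^l,\qquad 0\le l\le k .$$

Set $f^\iota(\mathbf x,s)=f_{\alpha^\iota(\mathbf x)}(s)$, which satisfies (i). In both models $\mathbf X$ is uniform, and the hazard $\Lambda=1+O(\varepsilon)$ has the same first $k$ conditional moments given $\mathbf X$. Taylor expansion of $\Lambda e^{-y\Lambda}$ and $e^{-\Lambda}$ about $\Lambda=1$ shows that the densities of $Q_0$ and $Q_1$ differ uniformly by $O(\varepsilon^{k+1})=o(1/n)$. This proves (ii). □
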